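\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bin}{\{0,1\}}
\newcommand{\FF}{\mathbb{F}_2}

\begin{document}

\title{On the inequivalence of minimal sufficient statistics, minimal typical
models and Halting information for infinite sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For finite strings, minimal sufficient statistics, minimal typical models and
initial segments of the Halting sequence are equivalent within logarithmic
bounds. It is shown that these equivalences fail when the data is an infinite
sequence, the models are computable measures, and code lengths are compared in
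the limit with the universal semimeasure.

If every finite randomness deficiency is accepted, the minimal models on a plain
machine are, within constant bounds, exactly the shortest programs of the strings
that have \emph{no} information about the Halting sequence. If the deficiency
must be polynomial in $k$, then \emph{every} string of complexity $k$ is, within
$O(\log k)$ bits, the only minimal sufficient statistic and the only minimal
typical model of some computable sequence.

For most samples of a suitable source of complexity about $k$, the redundancy of
the best two-part code, for model lengths from $k$ on, follows any prescribed
simple curve that decreases from at most $k$ to $0$. For another such source all
two-part codes have redundancy at least $k-O(\log k)$ on most samples, which is
the largest value possible. These samples have no sufficient statistic.
\\[5pt]
{\sc Keywords:} Kolmogorov complexity -- sufficient statistic -- typical model --
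Halting problem -- infinite sequence -- structure function
\end{abstract}

\section{Introduction}

A sufficient statistic keeps the part of the data that says something about its
source, and discards the noise. Its algorithmic counterpart \cite{GTV} is a model
that describes the data in two parts, model and noise, as briefly as the best
description in one part. A simplest such model is called a minimal sufficient
statistic, and has been proposed as the meaningful information in the data
\cite{Vitanyi}. A weaker demand on a model is that the data looks typical for it.

For strings of length $n$ these notions are well understood, if errors of size
$O(\log n)$ are ignored. Every string has a sufficient statistic. Every typical
model can be replaced by a sufficient statistic that is not more complex
\cite{VV}. Every model can be replaced by one of $O(n^2)$ standard models, each
equivalent to an initial segment of the Halting sequence \cite{GTV,VV,VS}. Thus
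the meaningful information in a string is Halting information, whatever the
string is about. Bauwens \cite{Bauwens} examined this correspondence with constant
precision, and found strings whose minimal sufficient statistic holds additional
information. That difference disappears when a logarithmic slack is allowed.

The analysis in \cite{Bauwens} takes the length of the data as given. Here the
same question is asked for data that never ends, with computable measures on
infinite sequences as models. Sophistication was first defined for such data by
Koppel \cite{Koppel}. He compared a two-part code with the best two-part code (see
\cite{ABST}), whereas here it is compared with the universal semimeasure.
Milovanov \cite{Milovanov} asked for an algorithmic statistics with measures on
the binary tree as models, and in particular for a counterpart of the standard
models. The following results are obtained.

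Suppose first that a model only has to make the data Martin-L\"of random. Then the
relation with the Halting sequence is reversed. By Theorem~\ref{th:free}, the
minimal models on a plain machine are, within constant bounds, exactly the
shortest programs of strings without Halting information. Standard models exist
in this setting, and they encode the totality problem.

Suppose next that the deficiency must be at most polynomial in $k$. By
Theorem~\ref{th:any}, for every string $y$ of complexity $k$ there is a sequence
for which $y$ is a sufficient statistic, and for which every acceptable model of
polynomial length contains $y$, within $O(\log k)$ bits. So the meaningful
information can be any information, and no small family of standard models
exists. A sequence can also have two independent minimal sufficient statistics.

The equivalence of typical models and sufficient statistics fails as well. For
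typical samples of a source of complexity $k$, and model lengths from $k$ on, the
redundancy of the best two-part code is non-increasing and lies between $0$ and
about $k$. Theorem~\ref{th:shapes} shows that on a finite range of lengths every
such curve occurs, with an error of the order of its complexity plus the logarithm
of the range. By Theorem~\ref{th:none}, the redundancy can even stay near $k$ for
models of all lengths, and for the Bayesian mixture of all computable measures.
Theorem~\ref{th:coin} transfers this last result, and the realization of an
arbitrary string $y$, to tosses of a coin with rational bias.

The proofs use that a model must answer on all inputs, while a randomized
algorithm may wait forever with some probability. This idea is known from the work
of V'yugin \cite{Vyugin}, who generates with high probability sequences that are
random for no computable measure, and from the ``fireworks'' arguments described
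in \cite{RS}. The sequences below are random for computable measures, and the task
is to defeat the unwanted models while the intended ones stay total. For finite
objects, Vovk \cite{Vovk} recently showed that objects without a simple typical
set are easy to generate, while objects without a simple typical measure are not.

\section{Definitions and notation}

For background see \cite{LV,SUV}. The length of a string $x$ is $l(x)$. The first
$n$ bits of a sequence $\alpha$ are $\alpha^n$. The signs $\leq^+$ and $\leq^*$
denote inequality up to an additive and a multiplicative constant. Logarithms are
binary, and $O(\log k)$ means $O(\log(k+2))$.

Let $\Phi$ be a prefix-free and $\Psi$ a plain interpreter. Each simulates every
other interpreter of its kind when a fixed string is put before the program. They
define the complexities $K$ and $C$. The Halting sequence is $H$, and $C^H$ is
plain complexity with oracle $H$. Nothing is implicitly conditioned on a length.

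A semimeasure is a function $Q\geq0$ on strings, with value at most $1$ on the
empty string and $Q(x0)+Q(x1)\leq Q(x)$. Let $M(x|z)$ be a universal enumerable
conditional semimeasure, and let $M(x)$ be its value for empty $z$. The probability
that a fixed randomized algorithm with input $z$ prints an extension of $x$ is
$\leq^* M(x|z)$. Moreover,
\begin{equation}\label{eq:M}
 M(x)\leq^* M(x|z)\leq^* 2^{K(z)}M(x),\qquad K(x)\leq^+ -\log M(x)+K(l(x)).
\end{equation}
By the Levin--Schnorr theorem, $\alpha$ is Martin-L\"of random for a computable
measure $P$ iff $M(\alpha^n)/P(\alpha^n)$ is bounded.

The value $\Phi(q|x)$ is read as a rational number in $[0,1]$, the probability
that $x$ is followed by a $1$. Multiplying these conditional probabilities defines
$P_q(x)$, whenever $q$ halts on all proper prefixes of $x$.

\begin{definition}
A \emph{model} is a program $q$ such that $\Phi(q|x)$ halts for all $x$. Its
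\emph{redundancy} and its \emph{deficiency} for a sequence $\alpha$ are
\begin{align*}
 \delta(\alpha,q)&=\limsup_n\,[\,l(q)-\log P_q(\alpha^n)+\log M(\alpha^n)\,],\\
 d(\alpha|q)&=\limsup_n\,[\,-\log P_q(\alpha^n)+\log M(\alpha^n|q)\,].
\end{align*}
The model is a \emph{$c$-sufficient statistic} of $\alpha$ if
$\delta(\alpha,q)\leq c$, and is \emph{$c$-typical} if $d(\alpha|q)\leq c$. The
\emph{structure function} of $\alpha$ is
$\lambda_\alpha(j)=\min\{\delta(\alpha,q): l(q)\leq j\}$.
\end{definition}

The programs that halt on the empty string form an enumerable prefix-free set. For
these, $\sum 2^{-l(q)}\leq1$ and $K(q)\leq^+ l(q)$. With \eqref{eq:M} this gives
\begin{equation}\label{eq:basic}
 0\leq^+ d(\alpha|q)\leq^+\delta(\alpha,q)\leq^+ d(\alpha|q)+l(q).
\end{equation}
A sample $\alpha$ of $P_q$ has $d(\alpha|q)\leq a$ with probability at least
$1-2^{-a}$, and then
\begin{equation}\label{eq:trivial}
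 0\leq^+\lambda_\alpha(j)\leq^+ l(q)+a\qquad\text{for all } j\geq l(q).
\end{equation}

The lower bounds below do not depend on the use of rational probabilities. A
real-valued computable measure can be averaged with the uniform measure, and its
$n$-th conditional probabilities can then be rounded within a factor $1-2^{-n-2}$.
The result is a model that dominates it within a factor $4$, with a program that is
longer by a constant.

\section{Minimal models carry no Halting information}\label{sec:free}

In this section every finite deficiency is accepted. As for the typical models in
\cite{Bauwens}, programs are taken on the plain machine. A \emph{plain model} is a
total program $p$ for $\Psi$, and $P_p$ is defined as above. Let $\sigma(\alpha)$
be the least length of a plain model for which $\alpha$ is Martin-L\"of random.
Such a model is \emph{$c$-minimal} if its length is at most $\sigma(\alpha)+c$. Let
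$$
 I(y;H)=C(y)-C^H(y).
$$
This differs from the prefix-free version by $O(\log C(y))$.

\begin{theorem}\label{th:free}
Let $c\geq2$.
\begin{enumerate}[(a)]
\item If $p$ is a $c$-minimal plain model of some sequence, then $I(p;H)\leq^+c$.
\item If $I(y;H)\leq c$ and $u$ is a shortest plain program for $y$, then some
computable sequence has an $O(c)$-minimal plain model that consists of $O(\log c)$
bits followed by $u$.
\end{enumerate}
\end{theorem}

The reason for (a) is that a model can approximate $H$ while it reads the data, and
loses only a finite factor before the approximation is right. For (b), a sequence
is built for each string by diagonalization. This can fail, but only for strings
that are compressible with the help of $H$. Two lemmas are proved first. The first
uses the known device of replacing $H$ by a large integer \cite{Vereshchagin}.

\begin{lemma}\label{lem:oracle}
There is a string $w$ such that, whenever $\Psi^H(s)$ is a plain model $p$, the
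string $ws$ is a plain model, and every sequence that is random for $P_p$ is random
for $P_{ws}$.
\end{lemma}

\begin{proof}
Let $p_t$ be the output of $s$, if any, when it runs for $t$ steps with the
$t$-step approximation of $H$. There is a $t_0$ with $p_t=p$ for all $t\geq t_0$.
On an input $x$ of length $n$, the program $ws$ searches for $t\geq n$ such that
$p_t$ is defined and $\Psi(p_t|x)$ halts within $t$ steps, with some value $a$. It
returns $(1-\epsilon_n)a+\epsilon_n/2$, where $\epsilon_n=2^{-n-1}$.

The search ends because $p$ is total. All conditional probabilities of $ws$ are
positive, and for $n\geq t_0$ they are at least $1-\epsilon_n$ times those of $p$.
Hence $P_p/P_{ws}$ is bounded, and the Levin--Schnorr theorem applies.
\end{proof}

\begin{lemma}\label{lem:diag}
There are a constant $c_0$ and an algorithm that, on input $e\geq2$ and $v$, prints
a finite or infinite sequence $\alpha_v$ with the following property. If
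$C^H(v)>l(v)-e+2\log e+c_0$, then $\alpha_v$ is infinite and
$\sigma(\alpha_v)\geq l(v)-e$.
\end{lemma}

\begin{proof}
The sequences for all $v\in\bin^k$ are built together. Each $v$ has a current string
$x_v$, initially $v$. A \emph{requirement} is a triple $(v,p,i)$ with $l(p)<k-e$ and
$i$ a natural number. Fix a computable enumeration of the requirements.

At stage $t$, go through the unsatisfied requirements in order, and select each one
that shares neither its $v$ nor its $p$ with one already selected. Only the first
unsatisfied requirement of a pair $(v,p)$ can be selected, so this is a finite task.
If $(v,p,i)$ is selected and $\Psi(p|x_v)$ halts within $t$ steps, append to $x_v$ a
bit of conditional probability at most $1/2$ under $p$, and declare the requirement
satisfied. If no requirement for $v$ is selected, append $0$ to $x_v$.

By induction along the enumeration, each requirement is from some stage on either
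satisfied, or always selected, or always blocked by one that is always selected.
Suppose $(v,p,i)$ is always selected from some stage on. Then $x_v$ stops growing and
$p$ does not halt on it. Call such a $v$ \emph{dead}.

Different dead strings use different programs $p$, so fewer than $2^{k-e}$ strings
are dead. Being dead is a $\Sigma^0_2$ property, so the dead strings can be enumerated
from $k$, $e$ and $H$. A dead string is described by a self-delimiting code of $e$,
followed by its index written with exactly $k-e$ bits. Hence it satisfies
$C^H(v)\leq k-e+2\log e+c_0$.

Let $v$ be a string that is not dead. If $\alpha_v$ were finite, only finitely many
requirements for $v$ would be satisfied, so only finitely many would ever be selected.
From some stage on none of them would be selected, and zeros would be appended forever.
So $\alpha_v$ is infinite.

Let $p$ be total with $l(p)<k-e$. No requirement that contains $v$ or $p$ is selected
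forever, so all $(v,p,i)$ get satisfied. Thus $P_p(\alpha_v^n)\to0$. Since $\alpha_v$
is computable, $M(\alpha_v^n)$ has a positive lower bound, and $\alpha_v$ is not random
for $P_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:free}]
(a) Let $p$ be $c$-minimal for $\alpha$. By Lemma~\ref{lem:oracle},
$\sigma(\alpha)\leq^+C^H(p)$. Therefore
$C(p)\leq^+l(p)\leq\sigma(\alpha)+c\leq^+C^H(p)+c$.

(b) One has $C^H(u)\geq^+C^H(y)\geq l(u)-c$. So Lemma~\ref{lem:diag} applies to $u$
with some $e=O(c)$, and $\sigma(\alpha_u)\geq l(u)-e$. The measure concentrated on
$\alpha_u$ has a plain model made of a fixed string, a self-delimiting code of $e$,
and $u$.
\end{proof}

Lemma~\ref{lem:oracle} also provides standard models for this setting.

\begin{corollary}
For every large $k$ there is a plain model $s_k$ that is $O(1)$-minimal for all
sequences with $\sigma(\alpha)=k$. With oracle $H$, the string $s_k$ and the table that
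tells which programs of length at most $k$ are total can be computed from each other.
\end{corollary}

\begin{proof}
Let $s$ be the number of total programs of length at most $k$, written with $k+1$ bits.
The other programs can be enumerated with oracle $H$. So from $s$ and $H$ one finds the
table, and then a plain model for the average of the measures in it. A sequence that is
random for one of these measures is random for the average. Lemma~\ref{lem:oracle} gives
$s_k$ as a fixed string followed by $s$. Conversely, the table determines $s$.
\end{proof}

\section{Freezing processes}

The next three theorems use the same kind of randomized algorithm, here called a
\emph{freezing process}. It has a finite input $z$ and a depth $D\geq1$, and it prints
bits in rounds $r=0,1,\dots$

The process begins by printing $n_0$ fair bits, the \emph{seed}. At the start of round
$r$ its output is uniformly distributed on a set $X_r\subseteq\bin^{n_r}$. A finite set
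$F$ of programs is \emph{ready} in this round if each of its members halts on all strings
of length at most $n_r+D|F|$. Round $r$ has three steps.
\begin{enumerate}
\item A nonempty set $A_r\subseteq X_r$ of \emph{active} strings is computed. The other
strings of $X_r$ are \emph{frozen}.
\item The process searches, by dovetailing, for a ready set that satisfies a given
condition. The condition is decidable for ready sets. During the search, an active output
is extended by one $0$ per step, and a frozen output is not extended.
\item If a set $F_r$ is found, each frozen string is extended by $D$ bits for each
$q\in F_r$ in turn, every bit having conditional probability at most $1/2$ under $q$. All
strings are then padded with zeros to a common length of at least $n_r+D|F_r|$. Finally
some number of fresh fair bits, possibly none, is appended. This gives $X_{r+1}$.
\end{enumerate}
The sets $X_r,A_r,F_r$ and the numbers of fresh bits depend on $z$ only, not on the coin
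tosses. If the search in round $r$ never ends, the round is \emph{final}. The
\emph{source} of the process is then the uniform measure on $\{x0^\infty:x\in A_r\}$.
The following facts are immediate.
\begin{enumerate}
\item[(F1)] If $x\in X_r$ is frozen, $q\in F_r$, and $x'$ is the continuation of $x$ of
length $n_r+D|F_r|$, then $P_q(x')\leq2^{-D}P_q(x)$.
\item[(F2)] In a final round no finite set of models satisfies the condition, because
every such set is ready.
\item[(F3)] If round $r$ is final and $x\in A_r$, then $M(x0^t)\geq^*2^{-K(z)}/|X_r|$ for
all $t$.
\item[(F4)] Suppose that no fresh bits are used. Then the seed $u$ determines the output
$\alpha_u$, and seeds are called active or frozen along with their continuations. If $S$
is a nonempty set of seeds that are active in the final round, the uniform measure on
$\{\alpha_u:u\in S\}$ can be computed from $z$ and $S$, by simulation.
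\end{enumerate}
The point of (F4) is that the number of the final round is not needed.

\section{A minimal sufficient statistic can carry any information}

\begin{theorem}\label{th:any}
Fix $m\geq1$. Let $y_1,\dots,y_m$ be any strings, and let $k=\sum_iK(y_i)$. There is a
computable, eventually zero sequence $\alpha$ with the following properties. The constants
depend only on $m$.
\begin{enumerate}[(a)]
\item For each $i$ there is a model $q_i$ of length at most $K(y_i)+O(\log k)$, with
$K(q_i|y_i)$ and $K(y_i|q_i)$ both $O(\log k)$, such that
$$
 \delta(\alpha,q_i)\leq k-K(y_1,\dots,y_m)+O(\log k).
$$
For $m=1$ the measure $P_{q_1}$ is concentrated on $\alpha$.
\item Every model $q$ with finite deficiency for $\alpha$ satisfies
$$
 \min_iK(y_i|q)\leq O\big(\log(k+l(q)+|d(\alpha|q)|)\big).
$$
\end{enumerate}
\end{theorem}

First the idea is sketched for $m=1$. Every string gets two seeds, and in each round
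exactly one of them is active. So every string ends up with an infinite sequence. A model
that fits many strings is made to predict one of their seeds while it is frozen, and loses
that seed. In the end each model fits only a short list of strings. The active seeds are
chosen as in the two-colouring argument of Erd\H{o}s \cite{Erdos}.

\begin{proof}
Let $k_i=K(y_i)$, and let $u_i$ be the first program of length $k_i$ that is found to print
$y_i$. Use a freezing process with input $(k_1,\dots,k_m)$, depth $D=2^{k+1}$ and no fresh
bits. A seed is written as $v_1\cdots v_mb$, with components $v_i\in\bin^{k_i}$ and with
$b\in\bin^m$. Two seeds are \emph{apart} if they differ in each of the $m$ components.

For each program $q$ with $l(q)\leq2^k$, the process keeps a set $S_q$, which initially holds
all seeds. Call $q$ \emph{wide} if $S_q$ contains $t_q=2^m(2l(q)+2)$ seeds that are pairwise
apart. In each round, colourings $\chi_i:\bin^{k_i}\to\bin$ are chosen. A seed is active iff
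$\chi_i(v_i)=b_i$ for at least one $i$. The process takes the first colourings for which $S_q$
contains a frozen seed for every wide $q$.

Such colourings exist. Under uniformly random colourings, seeds that are pairwise apart are
frozen independently, each with probability $2^{-m}$. So the probability of failure is at most
$$
 \sum_q(1-2^{-m})^{t_q}\leq\sum_q2^{-2l(q)-2}\leq\tfrac12 .
$$
The round ends when $\{q\}$ is ready for some wide $q$. The frozen seeds are then removed from
$S_q$. Each completed round decreases $\sum_q|S_q|$, so there is a final round. By (F2), no
model of length at most $2^k$ is wide in that round.

With the final colourings, put $b_i=\chi_i(u_i)$, $u=u_1\cdots u_mb$ and $\alpha=\alpha_u$.

(a) The $2^{k-k_i}$ seeds that end in this $b$ and have $i$-th component $u_i$ are all active in
the final round. By (F4), the uniform measure on their outputs has a model $q_i$ that consists
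of $O(\log k)$ bits, coding $k_1,\dots,k_m,i,b$, followed by $u_i$. This gives the bounds on the
length and on the conditional complexities. For $n\geq l(u)$ one has
$-\log P_{q_i}(\alpha^n)=k-k_i$, and by \eqref{eq:M},
\begin{equation}\label{eq:Mupper}
 -\log M(\alpha^n)\geq-\log M(u)\geq K(y_1,\dots,y_m)-O(\log k).
\end{equation}
The bound on $\delta(\alpha,q_i)$ follows.

(b) Since $K(y_1|q)\leq^+k$, the claim is trivial if $k$ is bounded, if $l(q)>2^k$, or if
$d(\alpha|q)\geq2^k$. Assume that none of these holds. If $u$ were ever removed from $S_q$, then
(F1) and (F3) would give
$$
 d(\alpha|q)\geq D-k-O(\log k)\geq2^k .
$$
So $u$ always stays in $S_q$.

Given $q$ and $k_1,\dots,k_m$, simulate the process until the first round in which $q$ is not
wide. Choose greedily a maximal family of seeds in $S_q$ that are pairwise apart. It has fewer
than $t_q$ members. By maximality, $u$ shares some component $u_i$ with a member. The number $i$
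and the index of that member determine $u_i$, and hence $y_i$. Therefore
$K(y_i|q)\leq O(\log k+\log t_q)$.
\end{proof}

\begin{corollary}\label{cor:any}
Fix $a\geq1$. The constants below depend only on $a$.
\begin{enumerate}[(a)]
\item For every string $y$, with $k=K(y)$, there is a computable sequence that has an
$O(\log k)$-sufficient statistic of length at most $k+O(\log k)$, and whose $k^a$-typical models
all have length at least $k-O(\log k)$. Each of these models $q$ with $l(q)\leq k+O(\log k)$ has
$K(y|q)+K(q|y)=O(\log k)$.
\item Suppose that a family of models contains a $k^a$-typical model of length at most $k^a$ for
every sequence computed by a program of length at most $k$. Then it has at least
$2^{k-O(\log k)}$ members.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $m=1$. Every $k^a$-typical model $q$ of polynomial length has $K(y|q)=O(\log k)$, and so
$k\leq^+K(q,y)\leq l(q)+O(\log k)$. By additivity of complexity,
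$K(q|y)\leq l(q)-k+O(\log k)$. This proves (a).

For (b), apply the theorem to all $y$ of a length $k-O(\log k)$, chosen so that their sequences
have programs of length at most $k$. A single model has $K(y|q)=O(\log k)$ for only $k^{O(1)}$
strings $y$.
\end{proof}

By \eqref{eq:basic}, sufficient statistics are typical. So (a) says that $y$ is the only minimal
sufficient statistic and the only minimal typical model, for all tolerances from a large multiple
of $\log k$ up to $k^a$. Part (b) shows that no small family can play the role of the standard
models. For $m=2$ and independent random strings $y_1,y_2$ of equal length, the theorem gives two
minimal sufficient statistics with only $O(\log k)$ bits of mutual information.

There is no conflict with Theorem~\ref{th:free}. The sequence may be random for much shorter
models, but their deficiency is very large.

\section{Typical models and the structure function}

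For a typical finite sample of a source of complexity $k$, the structure function is close to zero
from $k$ on \cite{VV}. For infinite samples and simple curves, only monotonicity and
\eqref{eq:trivial} remain.

\begin{theorem}\label{th:shapes}
Let $2\leq k\leq N$, and let $\lambda:\{k,\dots,N\}\to\{0,\dots,k\}$ be non-increasing with
$\lambda(N)=0$. Put $\varepsilon=K(\lambda)+\log N$. Extend $\lambda$ by the value $k$ below $k$
and by $0$ above $N$. There is a model $q_0$ of length at most $k+O(\varepsilon)$ such that, with
probability at least $1-1/N$, a sample $\alpha$ of $P_{q_0}$ satisfies $d(\alpha|q_0)\leq^+\log N$
and
\begin{align*}
 \lambda_\alpha(j+O(\varepsilon))&\leq\lambda(j)+O(\varepsilon)&&\text{for all }j\geq k,\\
 \lambda_\alpha(j)&\geq\lambda(j+O(\varepsilon))-O(\varepsilon)&&\text{for all }j.
\end{align*}
A fixed randomized algorithm with input $\lambda$ prints a sample of $P_{q_0}$ with probability
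$1/2$.
\end{theorem}

The process will have at most $2^k$ rounds, so its source is described by the $k$-bit number of the
final round. The active seeds of a round form a hyperplane. A program that is used in many rounds
keeps only the seeds in the intersection of their hyperplanes. The next lemma arranges the
hyperplanes so that the size of such intersections is controlled.

\begin{lemma}\label{lem:spaces}
Let $n=\rho_0>\rho_1>\dots>\rho_k=1$. Put $\kappa=(k+1)(n^2+1)$ and
$$
 \pi(\rho)=\max_{0\leq i\leq k}2^{-i}\min\{1,2^{\rho-\rho_i}\}.
$$
There are subspaces $V_w\subseteq\FF^n$ for the strings $w$ with $l(w)\leq k$, with
$\dim V_w=\rho_{l(w)}$ and $V_{w0},V_{w1}\subseteq V_w$, that have the following property. Let $v_r$
be the nonzero vector of $V_r$, for $r\in\bin^k$. Every subspace $W$ contains $v_r$ for at most
$2^k\kappa\,\pi(\dim W)$ values of $r$.
\end{lemma}

\begin{proof}
Choose $V_{w0}$ and $V_{w1}$ independently and uniformly among the subspaces of $V_w$ of the required
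dimension. Fix $W$ of dimension $\rho$. Let $\varphi(w)$ be the fraction of the nonzero vectors of
$V_w$ that lie in $W$. Then $\varphi(w)\leq\min\{1,2^{\rho-\rho_{l(w)}}\}$. By symmetry,
$\varphi(w0)$ and $\varphi(w1)$ have conditional expectation $\varphi(w)$. Let
$$
 Z_i=\sum_{l(w)=i}2^{-i}\varphi(w)/\pi(\rho).
$$
Given the spaces up to level $i-1$, this is a sum of independent variables in $[0,1]$, with expectation
$Z_{i-1}$.

A variable $Y\in[0,1]$ satisfies $\mathbb{E}\exp(sY)\leq\exp((\exp(s)-1)\mathbb{E}Y)$. Also
$\exp(\frac1{i+1})-1\leq\frac1i$. Hence
$$
 \mathbb{E}\exp\Big(\frac{Z_k}{k+1}\Big)\leq\mathbb{E}\exp\Big(\frac{Z_{k-1}}{k}\Big)
 \leq\dots\leq\exp(Z_0)\leq\exp(1).
$$
By Markov's inequality, $Z_k>\kappa$ has probability at most $\exp(-n^2)$. There are at most $2^{n^2}$
subspaces $W$, so some choice has $Z_k\leq\kappa$ for all of them. Finally, $\varphi(r)$ is $1$ if
$v_r\in W$, and $0$ otherwise.
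\end{proof}

\begin{proof}[Proof of Theorem \ref{th:shapes}]
For $0\leq i\leq k$ let $J(i)=\min\{j\geq k:\lambda(j)\leq i\}$ and $\rho_i=J(i)-i+1$. The $\rho_i$
decrease strictly, $\rho_k=1$, and $n=\rho_0\leq N+1$. Take the first family of subspaces that satisfies
Lemma~\ref{lem:spaces}. Let $c$ be the least integer with $2^c>8N\kappa n$, so that $c=O(\log N)$.

Use a freezing process with input $\lambda$, seeds $u\in\FF^n$, depth $D=n+k+1$ and no fresh bits. Its
rounds are numbered by the strings $r\in\bin^k$. A seed is active in round $r$ iff
$\langle u,v_r\rangle=0$, so exactly half of the seeds are active. A program $q$ of length $j$
\emph{covers} an active seed in round $r$ if the continuation $x\in X_r$ of that seed satisfies
$$
 P_q(x)\geq2^{\,j+c-\lambda(j+c)-n}.
$$
The round ends when the members of a ready set together cover a fraction $1/(8N)$ or more of all seeds.

\emph{There is a final round.} Fix $q$ of length $j$, and put $h=\lambda(j+c)$. For a round $r$ with
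$q\in F_r$, let $W_r$ be the span of the $v_s$ with $s\leq r$ and $q\in F_s$. By (F1), a seed that was
frozen in such an earlier round $s$ has $P_q(x)\leq2^{-D}$, and is not covered. So the seeds covered by
$q$ in round $r$ are orthogonal to $W_r$. Since also $\sum_{x\in X_r}P_q(x)\leq1$, their fraction is at
most
$$
 \min\{2^{h-j-c},2^{-\rho}\},\qquad\rho=\dim W_r .
$$
The spaces $W_r$ increase with $r$. Those of dimension $\rho$ therefore coincide, and by the lemma they
belong to at most $2^k\kappa\pi(\rho)$ rounds. Next,
$$
 \pi(\rho)\min\{2^{h-j-c},2^{-\rho}\}\leq2^{-j-c}.
$$
Indeed, let $i$ attain the maximum in $\pi(\rho)$. If $i\geq h$, then $\pi(\rho)\leq2^{-h}$. If $i<h$,
then $J(i)>j+c$ and $\pi(\rho)2^{-\rho}\leq2^{-i-\rho_i}=2^{-J(i)-1}$.

Sum over $1\leq\rho\leq n$ and over $q$, using $\sum2^{-l(q)}\leq1$. The fractions covered in all
completed rounds add up to at most $2^k\kappa n2^{-c}<2^k/(8N)$. So not all $2^k$ rounds are completed.
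Let $r$ be the final round.

\emph{Lower bound.} By (F2), the fraction of seeds that some model covers in round $r$ is less than
$1/(8N)$. For every other active seed $u$ and every model $q$, the definition of covering and (F3) give
$$
 \delta(\alpha_u,q)\geq^+\lambda(l(q)+c)-c-K(\lambda).
$$

\emph{Upper bound.} Let $u$ be active, let $0\leq i\leq k$, and let $w$ be the first $i$ bits of $r$.
Since $v_r\in V_w$, all seeds in $S=u+V_w^\perp$ are active. This set has $2^{n-\rho_i}$ elements. It is
determined by $\lambda$, $i$, $w$ and $\rho_i$ further bits. By (F4) there is a model $q$ with
$$
 l(q)\leq i+\rho_i+O(\varepsilon)=J(i)+O(\varepsilon),\qquad
 \delta(\alpha_u,q)\leq i+n+\log M(u)+O(\varepsilon).
$$
Outside a fraction $1/(8N)$ of the seeds, $M(u)\leq8N2^{-n}$. Taking $i=\lambda(j)$, so that $J(i)\leq j$,
gives the upper bound.

For $i=k$ the set $S$ consists of all active seeds. The corresponding model $q_0$ computes the source.
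Outside a fraction $1/(8N)$ of the seeds, $M(u|q_0)\leq8N2^{-n}$, and then $d(\alpha_u|q_0)\leq^+\log N$.
Together the three exceptional sets have $P_{q_0}$-probability at most $3/(4N)$.
\end{proof}

For example, let $N=k^{10}$ and $\lambda(j)=k$ for $j<N$. Most samples have an $O(\log k)$-typical model
of length $k+O(\log k)$, but for large $k$ all their $k/2$-sufficient statistics have length at least
$k^{10}-O(\log k)$. The model for $i=0$ is then a minimal sufficient statistic. Apart from $O(\log k)$
bits it is the seed, a string of fair coin tosses.

\section{A sufficient statistic need not exist}

Let $\xi=\sum_q2^{-l(q)}P_q$, where $q$ ranges over the models. Such mixtures of all computable measures
were studied for prediction in \cite{HM}. The code length $-\log\xi$ is at most that of any two-part code.

\begin{theorem}\label{th:none}
For every $k\geq2$ there is a model $q_0$ of length at most $k+O(\log k)$ such that, with probability at
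least $1-2/k$, a sample $\alpha$ of $P_{q_0}$ satisfies
\begin{equation}\label{eq:none}
 \limsup_n\ \xi(\alpha^n)/M(\alpha^n)\leq2^{-k+O(\log k)}.
\end{equation}
For these $\alpha$, every model $q$ of any length has $\delta(\alpha,q)\geq k-O(\log k)$.
\end{theorem}

By \eqref{eq:trivial}, the bound is optimal within $O(\log k)$.

A seed of fixed length no longer suffices, because a long model can contain it. Therefore many fresh bits
are printed after each round. A program that has been used must spread its mass over these bits to be useful
again, and part of that mass is frozen at each later use. Only a small fraction can be frozen at once, so
each round attends to at most $k$ earlier moments, one for each time scale.

\begin{proof}
Use a freezing process with input $k$, empty seed, depth $D=1$ and rounds $0\leq r<2^k$. Put
$\eta=1/(2k^2)$ and $\tau=15k^42^{-k}$. Round $r$ ends when a ready set $F$ satisfies
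\begin{equation}\label{eq:end}
 \sum_{q\in F}2^{-l(q)}P_q(x)>\tau/|X_r|\quad\text{for at least $|X_r|/k$ strings }x\in X_r .
\end{equation}
For $a\geq1$ let $G_a=F_0\cup\dots\cup F_{a-1}$. After round $a-1$, so many fresh bits are printed that
$\mu_a=|X_a|^{-1/2}$ satisfies $|G_a|\mu_a\leq2^{-3k}$. A string $x\in X_a$ is \emph{light} for $q$ if
$P_q(x)\leq\mu_a$. For a completed round $s$, let $Y_s$ be the set of prefixes of length $n_s+|F_s|$ of the
strings in $X_{s+1}$. A function applied to a set of strings denotes the sum of its values.

\emph{The frozen strings.} The \emph{anchors} of $r$ are the nonzero numbers obtained by replacing the last
$i$ binary digits of $r$ by zeros, for $0\leq i<k$. At the start of round $r$, do the following for each
anchor $a$.

Consider the $q\in G_a$ that belong to some $F_s$ with $a\leq s<r$, and for each take the last such $s$. For
$x\in X_a$, let $g_q(x)$ be the $P_q$-mass of the extensions of $x$ in $Y_s$ if $x$ is light for $q$, and $0$
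otherwise. These values are already known. Choose the first $E_a\subseteq X_a$ such that
\begin{equation}\label{eq:E}
 |E_a|\leq2\eta|X_a|\qquad\text{and}\qquad g_q(E_a)\geq\eta\,g_q(X_a)-2^{-k}\ \text{ for all these }q.
\end{equation}
To see that it exists, include each string independently with probability $\eta$. The first condition fails
with probability at most $1/2$. The variance of $g_q(E_a)$ is at most $\sum_xg_q(x)^2\leq\mu_a$. By
Chebyshev's inequality, the second condition fails with probability at most $|G_a|\mu_a4^k\leq1/4$.

A string of $X_r$ is frozen if it has a prefix in $E_a$ for some anchor $a$. The frozen fraction is at most
$2\eta k=1/k$.

\emph{There is a final round.} For a completed round $r$, let $L_r$ consist of the strings of $X_r$ whose prefix
in $X_a$ is light for $q$, for all anchors $a$ of $r$ and all $q\in G_a\cap F_r$. For given $a$ and $q$, the
fraction of $X_a$ that is not light is at most $1/(\mu_a|X_a|)=\mu_a$. So $L_r$ misses at most a fraction
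$k2^{-3k}\leq1/(2k)$ of $X_r$. By \eqref{eq:end},
\begin{equation}\label{eq:cost}
 \sum_{q\in F_r}2^{-l(q)}P_q(L_r)\geq\tau/(2k).
\end{equation}
It will be shown that, on the other hand, every $q$ satisfies
\begin{equation}\label{eq:budget}
 \sum_{r:\,q\in F_r}P_q(L_r)\leq7k^3 .
\end{equation}

Let $b$ be the first round with $q\in F_b$. It contributes at most $1$. The range $b<r<2^k$ splits into at most
$k$ dyadic intervals. Fix one, with left endpoint $a$. Then $q\in G_a$, and $a$ is an anchor of every round in the
interval. Let $r_1<\dots<r_t$ be the rounds of the interval with $q\in F_r$. Let $h_i$ be the $P_q$-mass of the
strings of $Y_{r_i}$ whose prefix in $X_a$ is light for $q$.

In round $r_{i+1}$ one has $g_q(X_a)=h_i$ and $P_q(L_{r_{i+1}})\leq h_i$. By (F1) and \eqref{eq:E},
$$
 h_{i+1}\leq h_i-\tfrac12g_q(E_a)\leq h_i-\tfrac12(\eta h_i-2^{-k}).
$$
Since $h_1\leq1$ and $t\leq2^k$, summing over $i<t$ gives $\sum_{i<t}h_i\leq3/\eta$. So the interval contributes
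at most $1+3/\eta$. The total is at most $1+k+6k^3\leq7k^3$, which is \eqref{eq:budget}.

If all $2^k$ rounds were completed, \eqref{eq:cost} and \eqref{eq:budget} would give $2^k\tau/(2k)\leq7k^3$. This
contradicts the choice of $\tau$.

\emph{The source.} Let $r$ be the final round. The source can be computed from $k$ and $r$, which gives $q_0$. By
(F2), fewer than $|X_r|/k$ strings $x\in X_r$ have $\xi(x)>\tau/|X_r|$, since finitely many models would witness
all these inequalities. At least half of $X_r$ is active. So with probability at least $1-2/k$, a sample satisfies
\begin{equation}\label{eq:good}
 \xi(\alpha^n)\leq\tau/|X_r|\qquad\text{for all }n\geq n_r .
\end{equation}
Together with (F3) this proves \eqref{eq:none}. The last claim follows from $2^{-l(q)}P_q\leq\xi$.
\end{proof}

\section{Coin tosses}

The sequences of the last three sections end in zeros. Two of the results are now transferred to independent tosses
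of a coin.

\begin{theorem}\label{th:coin}
\begin{enumerate}[(a)]
\item For every string $y$ with $k=K(y)\geq2$, there are a coin with rational bias in $[1/3,2/3]$ and a model $q_1$,
with $l(q_1)\leq k+O(\log k)$ and $K(q_1|y)+K(y|q_1)=O(\log k)$, such that the following holds with probability at
least $1-1/k$ for the sequence $\alpha$ of tosses. The model $q_1$ is $O(\log k)$-sufficient, and every model $q$ of
finite deficiency satisfies
$$
 K(y|q)\leq O\big(\log(k+l(q)+|d(\alpha|q)|)\big).
$$
\item For every $k\geq2$ there is a distribution of complexity at most $k+O(\log k)$ on finitely many rational biases
in $[1/3,2/3]$, with the following property. If a bias is drawn from it and the coin is tossed forever, then
\eqref{eq:none} holds with probability at least $1-3/k$.
\end{enumerate}
\end{theorem}

For a sequence $\gamma$, let $B_\gamma$ be the Bernoulli measure with bias $\theta(\gamma)=1/3+\sum_{i\geq1}\gamma_i4^{-i}$.
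The bias is rational if $\gamma$ ends in zeros. Before the proof, it is shown how a model for the tosses gives a model
for $\gamma$.

Fix an integer $e\geq1$, and let $m_i=2^{e+i}16^{i+1}$. From the first $m_i$ tosses, find the first $z\in\bin^i$ for
which $\theta(z0^\infty)$ is closest to the observed frequency. Its last bit is the \emph{$i$-th guess}. For a
semimeasure $Q$ and $z\in\bin^i$, let $\hat Q(z)$ be the sum of $Q(x)$ over the $x\in\bin^{m_i}$ whose first $i$ guesses
form $z$.

Then $\hat Q$ is a semimeasure. For a model $q$, the measure $\hat P_q$ has a model $\hat q$ that consists of $O(\log e)$
bits, depending only on $e$, followed by $q$. It follows that $\hat\xi\leq2^{O(\log e)}\xi$. Since $\hat M$ is enumerable
from $e$, also $\hat M\leq2^{O(\log e)}M$.

\begin{lemma}\label{lem:decode}
For every $\gamma$ and every semimeasure $Q$, with $B_\gamma$-probability at least $1-2^{1-e}$,
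$$
 \lim_nQ(\alpha^n)/B_\gamma(\alpha^n)\leq2^e\lim_i\hat Q(\gamma^i).
$$
\end{lemma}

\begin{proof}
The values $\theta(z0^\infty)$ with $l(z)=i$ are at least $4^{-i}$ apart, and $\theta(\gamma)$ is within $4^{-i}/3$ of
$\theta(\gamma^i0^\infty)$. So the $i$-th guess equals $\gamma_i$ if the frequency is within $4^{-i}/8$ of the bias. By
Chebyshev's inequality this fails with probability at most $2^{-e-i}$. Hence the event $T$ that all guesses are right has
probability at least $1-2^{-e}$.

The ratio $Q(\alpha^n)/B_\gamma(\alpha^n)$ is a nonnegative supermartingale, so it converges almost surely to some
$f(\alpha)$. By Fatou's lemma, the integral of $f$ over the extensions of a string $x$ is at most $Q(x)$. Therefore
$\int_Tf\,dB_\gamma\leq\hat Q(\gamma^i)$ for every $i$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:coin}]
(a) Let $\gamma$ be the sequence that Theorem~\ref{th:any} gives for $m=1$ and $y$, and take the bias $\theta(\gamma)$. The
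sequence $\gamma$ is computed from a shortest program for $y$ and $O(\log k)$ further bits. Let $q_1$ use this description,
and predict a $1$ after $n$ tosses with probability $\theta(\gamma^{n+2}0^\infty)$. Its conditional probabilities are at least
$1-4^{-n-2}$ times the true ones. Hence $P_{q_1}\geq B_\gamma/2$, and $M\geq2^{-k-O(\log k)}B_\gamma$.

Apply Lemma~\ref{lem:decode} to $M$ with $e=\lceil\log k\rceil+2$, and use \eqref{eq:Mupper} for $\gamma$. With probability at
least $1-1/(2k)$, the limit of $M(\alpha^n)/B_\gamma(\alpha^n)$ is at most $2^{-k+O(\log k)}$. In that case
$\delta(\alpha,q_1)\leq O(\log k)$.

Next apply the lemma to each $P_q$, with $e=l(q)+k+1$. The failure probabilities add up to at most $2^{-k}\leq1/(2k)$. If no
failure occurs, the lower bound on $M$ gives, for every model $q$,
$$
 d(\gamma|\hat q)\leq-\log\lim_iP_{\hat q}(\gamma^i)\leq d(\alpha|q)+l(q)+2k+O(\log k).
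$$
Now apply Theorem~\ref{th:any}(b) to $\gamma$ and $\hat q$, and note that $\hat q$ can be computed from $q$ and $k$.

(b) Draw $\gamma$ from the source of Theorem~\ref{th:none}, with final round $r$, and take the bias $\theta(\gamma)$. A randomized
algorithm with input $k$ can run the freezing process, and toss the coin by comparing uniform random reals with approximations of
the bias. If the output of the process is infinite, every comparison ends almost surely. Hence
$$
 M\geq k^{-O(1)}B_\gamma/|X_r|
$$
for each $\gamma$ in the support of the source.

With probability at least $1-2/k$, the sequence $\gamma$ satisfies \eqref{eq:good}. For such $\gamma$, apply Lemma~\ref{lem:decode}
to $\xi$ with $e=\lceil\log k\rceil+1$. With probability at least $1-1/k$, the limit of $\xi(\alpha^n)/B_\gamma(\alpha^n)$ is at most
$k^{O(1)}\tau/|X_r|$. Dividing the two bounds gives \eqref{eq:none}.
\end{proof}

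The biases in Theorem~\ref{th:coin} are obtained by diagonalization, and nothing is claimed about sources that are fast to compute.
Theorem~\ref{th:shapes} prescribes the structure function only for model lengths from about the complexity of the source on. It
remains open whether, over all lengths, \eqref{eq:basic} and monotonicity are the only relations between the least deficiency and
the least redundancy.

\end{document}
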